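# Fractal Minimizers on Probability Spaces: Emergency Response and Three-Marginal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frank-Wolfe recursions on probability spaces build their iterates from point masses, but little is known about the measure they approach in the emergency response and P-means problems that motivate them. We show that it can be a fractal. For an open set of planar instances with three demand sites, the optimal measure is unique and lives on a nonlinear Sierpiński gasket, which has dimension one and meets every rectifiable curve in zero length. We deduce this from a general theorem on optimal transport with three marginals on the line. If a smooth cost violates the classical sign condition for monotone solutions, and an explicit third-order quantity does not vanish, then some uniform marginals have a unique optimal plan, and it is a gasket. The conclusion is stable under perturbation of the cost and the marginals. We also prove that the unweighted P-means solution on any acute triangle has a nonzero singular continuous part, and that no method using $k$ particles can have an optimality gap of smaller order than $k^{-2}$.

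## 1. INTRODUCTION.

Imagine a district where cardiac arrests occur at three sites $y_1,y_2,y_3\in\mathbb R^2$, at rates $\eta_1,\eta_2,\eta_3>0$. Available volunteers form a Poisson process with mean measure $b\mu$, where $b>0$ is their expected number and $\mu$ is a probability measure. The nearest volunteer travels at unit speed, professional help arrives at time $u$, and a wait of length $t$ costs $\beta(t)$. A planner who can choose $\mu$ solves

$$\min_{\mu\in\mathcal P(\mathcal X)}\ J(\mu):=\sum_{i=1}^3\eta_i\int_0^u e^{-M_i(t)}\beta'(t)\,dt,\qquad M_i(t):=b\,\mu(B(y_i,t)).\tag{P}$$

Throughout, balls are closed and the sites span a nondegenerate triangle $T$. The set $\mathcal X$ is compact and convex, $T$ lies in its interior, and $u>\operatorname{diam}T$. The function $\beta$ is smooth on $[0,u]$, with $\beta(0)=0$ and $\beta'>0$ on $(0,u]$.

Yu, Henderson and Pasupathy [15] developed Frank-Wolfe recursions on $\mathcal P(\mathcal X)$ with this application in mind. Their P-means example with three demand points is (P) with $b=1$, $\beta(t)=t$ and unit weights. They take care not to assume that the solution is sparse, but they do not determine its form. In a sequel [16] they compute solutions with three or four sites and report a complex structure. We ask what that structure is.

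### 1.1. Summary and Contribution

(a) **The optimal distribution can be a fractal** (Theorem 2). For an open set of data and all small $b$, problem (P) has a unique solution. It is comparable to one-dimensional Hausdorff measure on a purely unrectifiable Cantor set. The open set contains every nearly equilateral triangle with generic, nearly equal weights and $\beta(t)=t$. With one more site, the same happens for every $b$ (Corollary 2).

(b) **Fractals are a stable feature of multi-marginal transport** (Theorem 1, Corollary 1). Let $c(q_1,q_2,q_3)$ be a smooth cost. When $c_{12}c_{13}c_{23}<0$, optimal plans are known to be monotone curves. We prove that if $c_{12}c_{13}c_{23}>0$ at a single point where a third-order quantity $\kappa$ is nonzero, then suitable uniform marginals have a unique optimal plan, and it is a gasket. This persists under perturbation, so even generic smooth data admit no partial regularity theory.

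(c) **Singular solutions at every intensity** (Theorem 3). For all data, the support of a solution of (P) has zero area, and atoms occur only at the sites. For the P-means example of [15] on any acute triangle, the solution has a nonzero singular continuous part.

(d) **A sharp barrier for particle methods** (Corollary 3). In the situation of (a), and for the P-means example in (c), every measure with $k$ atoms has optimality gap at least a constant times $k^{-2}$. In (a) this order is attained.

### 1.2. Paper Organization

Section 2 discusses earlier work. Section 3 gives definitions and basic lemmas, and Section 4 gives examples. Section 5 solves a limiting problem, and Section 6 proves the transport theorem. Section 7 returns to (P), and Section 8 concludes.

## 2. LITERATURE AND PERSPECTIVE.

Problem (P) goes back to the P-means problem studied by Molchanov and Zuyev [10] and the first-responder model of [14]. The paper [16] proves convexity and existence, and shows that the solution is finitely supported under Manhattan travel and finite demand. Our results show that Euclidean travel is very different. Conditional gradient methods over measures [2] have linear rates when the solution is finitely supported and nondegenerate [6, 12]. Corollary 3 rules out such rates here. The argument by which we exclude atoms resembles the dimension bounds of [1] for interaction energies.

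For one-dimensional marginals, Carlier [3] proved that strictly submodular costs have monotone optimal plans. With three marginals, this covers $c_{12}c_{13}c_{23}<0$ after axes are reversed. For the opposite sign, Pass [11] confines the support to a Lipschitz surface, and the only exact descriptions we know concern special costs. Gladkov and Zimin [9] solve the problem for $q_1q_2q_3$, where optimal plans are not unique. Friesecke [7] gives an example in which no optimal plan is a graph.

Fractals have appeared in this subject before, in two ways.

- Di Marino, Gerolin and Nenna [5] showed that a base-three digit map is optimal for convex functions of $q_1+q_2+q_3$; see also [13]. Its graph is the symmetric gasket of Lemma 6, and that set is theirs. In their problem, however, every plan with constant sum is optimal, including piecewise linear ones.
- Gladkov, Kolesnikov and Zimin [8] found that the Sierpiński tetrahedron solves a different problem, with prescribed *two-dimensional* marginals and cost $q_1q_2q_3$. Their proof uses exact symmetries of that cost.

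To our knowledge, Theorem 1 is the first result in which a fractal is the unique optimal plan for an open set of smooth costs and marginals.

### 2.1. Why should a fractal appear?

The following picture is not used in the proofs. To second order, a cost with positive mixed derivatives is the square of a linear form, plus terms that do not depend on the plan. An optimal plan therefore tries to be tangent to the planes orthogonal to $\zeta=(1/c_{23},1/c_{13},1/c_{12})$. Our quantity $\kappa$ equals $-c_{12}^2c_{13}^2\,\zeta\cdot\operatorname{curl}\zeta$. When $\kappa\ne0$, no surface is tangent to these planes. The cubic term then favors splitting the mass into three clusters with a definite handedness, and each cluster faces a smaller copy of the same problem.

## 3. PRELIMINARIES.

Indices in $\{1,2,3\}$ are read modulo 3. We write $\mathbf 1=(1,1,1)$ and $Q=[-1,1]^3$. A *cube* is a set $m+rQ$. A function is *separable* if it is a sum of functions of single coordinates. Subscripts on $c$ denote partial derivatives.

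### 3.1. Definitions.

**Definition 1 (Plan).** A *plan* on a cube is a probability measure whose three marginals are uniform on the sides. It is *optimal* for $c$ if it minimizes $\int c\,d\pi$ among plans.

**Definition 2 (Balance and Chirality).** A $C^3$ cost is *$\varepsilon$-balanced* at a point if $c_{12},c_{13},c_{23}$ are positive there and their ratios are at most $1+\varepsilon$. Where $c_{23}\neq0$, its *chirality* is the Jacobian

$$\kappa:=\frac{\partial(c_1,\theta)}{\partial(q_2,q_3)},\qquad \theta:=c_{11}-\frac{c_{12}c_{13}}{c_{23}}.$$

Put $V(z):=(z_1-z_2)(z_2-z_3)(z_1-z_3)$ and $\mathcal D:=V(\partial_1,\partial_2,\partial_3)$. Direct differentiation gives

$$\kappa=-\tau\,\mathcal Dc\quad\text{at any point where }c_{12}=c_{13}=c_{23}=\tau.\tag{1}$$

A substitution $q_i\mapsto s_iq_i$ multiplies $\kappa$ by $s_1^3s_2s_3$.

**Definition 3 (Tree, Gasket Measure).** Let $\Lambda$ be the set of probability vectors in $\mathbb R^3$ with entries at least $1/4$. On axis $i$, list the symbols in the order $i-1,i,i+1$. Let $\epsilon^i_{jk}$ be $1$, $0$ or $-1$ according as $j$ comes after, equals, or comes before $k$ in this list. For $p\in\Lambda$ define $o_j(p)\in\mathbb R^3$ by

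$$o_j(p)_i:=\sum_k\epsilon^i_{jk}p_k .$$

The projections of the three cubes $o_j(p)+p_jQ$ on axis $i$ tile $[-1,1]$ in the listed order.

A *tree* on a cube $m+rQ$ assigns a vector $p_w\in\Lambda$ to each finite word $w$ over $\{1,2,3\}$. Starting from the given cube, it defines nested cubes $Q_w=m_w+r_wQ$ by

$$m_{wj}=m_w+r_w\,o_j(p_w),\qquad r_{wj}=r_w\,p_{w,j}.$$

Each $\omega\in\Omega:=\{1,2,3\}^{\mathbb N}$ determines a point $q(\omega)$. These points form a compact set $K$. Give the cylinder $w$ probability $r_w/r$, and let $\pi$ be the law of $q(\omega)$. A *gasket measure* is a bi-Lipschitz image of such a $\pi$.

Given a continuous $g:\Omega\to\mathbb R^3$, *potentials for $g$* are Lipschitz functions $\psi_i$ with $\psi_i'(q_i(\omega))=g_i(\omega)$ almost surely.

**Definition 4 (Regular Data).** For $x\in\mathbb R^2$ let $d_i=x-y_i$, and let $\alpha_i$ be the barycentric coordinates of $x$. Thus $\det(d_i,d_{i+1})=\Delta\alpha_{i+2}$, where $\Delta$ is twice the signed area of $T$. Put

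$$\chi(x):=\frac{d_2\cdot d_3}{\Delta^2\alpha_1\alpha_2\alpha_3},\qquad \mathcal C:=\{x\in\operatorname{int}T:\ d_1^\perp\cdot\nabla\chi(x)=0\}.$$

Let $f_i(x)=\beta(|x-y_i|)$. The data of (P) are *$\varepsilon$-regular* if the following hold.

1. $\sum_i\eta_if_i$ has a unique minimizer $x^0$ on $T$. It is interior, and the Hessian $A$ there is positive definite.
2. With $n_i=\eta_i\nabla f_i(x^0)$, the three numbers $-n_i^{\mathsf T}A^{-1}n_j$, $i<j$, are positive and have ratios less than $1+\varepsilon$.
3. $x^0\notin\mathcal C$.

These are open conditions, and they do not involve $b$.

### 3.2. Basic Properties

**Lemma 1 (Geometry of Trees).** *The measure $\pi$ is a plan, and it is the only plan carried by $K$. Apart from countably many points, $K$ is a graph over each axis. A gasket measure is comparable to $\mathcal H^1$ on its support. That support is a Cantor set meeting every rectifiable curve in an $\mathcal H^1$-null set.*

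*Proof.* On each axis the intervals of a given generation tile the side, and their masses are proportional to their lengths. A coordinate that is not an endpoint of such an interval determines $\omega$. This proves the first two assertions, and shows that potentials exist.

Any two children of $Q_w$ are first and last on some axis. Hence, if $w$ is the longest common prefix of $\omega$ and $\omega'$,

$$r_w/2\le|q(\omega)-q(\omega')|\le2\sqrt3\,r_w.\tag{2}$$

So $K$ is a Cantor set, and small balls centered on $K$ have mass comparable to their radius. This gives comparability with $\mathcal H^1$.

By (2), any finite chain in $K$ from $q$ to $q'$ has a step of length at least $|q-q'|/(4\sqrt3)$. Suppose a curve parametrized by arc length met $K$ in positive length. Near a density point of the corresponding parameter set at which the curve has unit derivative, there would be chains violating this bound. All these conclusions are bi-Lipschitz invariant. ∎

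For a tree on $Q$, write $z=q(\omega)$, let $p$ be the vector at the root, and let $\langle\cdot\rangle_j$ be the conditional mean on the cylinder $j$. For continuous $f$ and $g$, define $R(f,g)\in\mathbb R^3$ by

$$R_j(f,g):=\big\langle f(z)+(z-o_j(p))\cdot g\big\rangle_j-\sum_{i,k}\epsilon^i_{jk}\,p_k\langle g_i\rangle_k .\tag{3}$$

We write $R(f)$ for $R(f,\nabla f(z))$.

**Lemma 2 (Averaging Identity).** *Let $\psi_i$ be potentials for $g$. Then $\langle f-\sum_i\psi_i\rangle_j-R_j(f,g)$ does not depend on $j$. Consequently, $f-\sum_i\psi_i$ is constant on $K$ if and only if, for every $w$, the vector*

$$R\big(f(m_w+r_w\,\cdot)/r_w,\ g(w\,\cdot)\big),$$

*computed for the subtree at $w$ rescaled to $Q$, lies in $\mathbb R\mathbf 1$. In particular, $R(f)\in\mathbb R\mathbf 1$ for separable $f$.*

*Proof.* Let $[t_-,t_+]$ be the $i$th side of child $j$, with midpoint $o$. Integration by parts shows that the mean of $\psi_i$ on it is

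$$\tfrac12\big(\psi_i(t_-)+\psi_i(t_+)\big)-\langle(z_i-o)g_i\rangle_j.$$

The first term equals $\frac12(\psi_i(-1)+\psi_i(1))+\sum_k\epsilon^i_{jk}p_k\langle g_i\rangle_k$. Now sum over $i$. For the second assertion, a continuous function on $\Omega$ is constant exactly when, at every node, its means on the three children agree. ∎

**Lemma 3 (Three Families of Circles).**

*(i) Let $x\in\operatorname{int}T$ and $\sum_i\gamma_id_i=0$. Put $B=(\sum_i\gamma_i)I+\sum_i\gamma_i'd_id_i^{\mathsf T}$, for any real numbers $\gamma_i'$. Then*

$$(d_2^\perp)^{\mathsf T}B\,d_3^\perp=\Delta^2\alpha_2\alpha_3\,(\gamma_1\chi(x)-\gamma_1').$$

*(ii) On all but at most two circles centered at $y_1$, the function $\chi$ takes each value only finitely often. In particular, $\mathcal C$ lies in an algebraic curve.*

*Proof.* (i) We have $\gamma_1=\alpha_1\sum_i\gamma_i$, and the left side equals $(\sum_i\gamma_i)\,d_2\cdot d_3-\gamma_1'\Delta^2\alpha_2\alpha_3$.

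(ii) The denominator of $\chi$ vanishes on the line $y_1y_2$, while the numerator has at most two zeros there. So on all but at most two of the circles, $\chi$ is a rational function with a pole. ∎

The last lemma connects (P) with transport. Define

$$c(q):=\min_{x\in T}\ \sum_i\eta_ie^{-q_i}f_i(x),\qquad C_b:=e^{-b}\beta(u)\sum_i\eta_i .\tag{4}$$

Costs defined by such a minimum are familiar from matching for teams [4]. Here $q_i$ is a volunteer's rank in distance from site $i$.

**Lemma 4 (Reduction to Transport).** *Solutions of (P) exist and are supported in $T$. If $X\sim\mu\in\mathcal P(T)$ and $U_1,U_2,U_3$ are uniform on $[0,b]$, then*

$$J(\mu)\le C_b+b\,\mathbb E\sum_i\eta_ie^{-U_i}f_i(X)\tag{5}$$

*for every joint law, with equality for some joint law. If the minimizer $x(q)$ in (4) is unique for each $q\in[0,b]^3$, then $\min J=C_b+b\min_\pi\int c\,d\pi$. In that case the solutions of (P) are exactly the images under $x(\cdot)$ of the optimal plans on $[0,b]^3$.*

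*Proof.* The functional $J$ is weakly continuous, so a solution exists. Projection onto $T$ strictly decreases all three distances of any point outside $T$, and makes them less than $u$. So solutions are supported in $T$.

The event $\{|X-y_i|>t\}$ has probability $1-M_i(t)/b$. Since $e^{-q}$ is decreasing,

$$b\,\mathbb E\big[e^{-U_i}\mathbb I\{|X-y_i|>t\}\big]\ge e^{-M_i(t)}-e^{-b}.$$

Equality holds for all $t$ when $U_i/b$ is the rank of $|X-y_i|$, with ties broken at random. Multiplying by $\eta_i\beta'(t)$, integrating and summing gives (5).

For the equality coupling we get $J(\mu)\ge C_b+b\,\mathbb Ec(U)$, with equality only if $X=x(U)$ almost surely. Conversely, taking $X=x(U)$ in (5) bounds the value of the image of any plan. ∎

## 4. EXAMPLES.

### 4.1. A Cubic Cost.

The cost $(q_1+q_2+q_3)^2+q_1^2q_2$ is exactly balanced at the origin, and $\kappa=-4$ there by (1). After rescaling, Theorem 1 shows that for every small $\varepsilon\ne0$, the cost

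$$(q_1+q_2+q_3)^2+\varepsilon\,q_1^2q_2$$

has a unique optimal plan on $Q$, which is a gasket measure. △

### 4.2. Nearly Equilateral Sites.

Take $\beta(t)=t$, an equilateral triangle and equal weights. Then $x^0$ is the center, $A$ is a multiple of the identity, and the $n_i$ have equal lengths and meet at $120^\circ$. So conditions 1 and 2 of Definition 4 hold, for any given $\varepsilon$, for all nearby triangles and weights.

For a fixed triangle, $\partial x^0/\partial\log\eta_i=-A^{-1}n_i$, so the map $\eta\mapsto x^0$ is a submersion. By Lemma 3, condition 3 holds outside a closed null set of weights. The same argument covers any $\beta$ with $\beta'(0)>0$, such as a logistic curve, if the triangle is small enough. △

## 5. THE FLAT PROBLEM.

Fix $p\in\Lambda$, and put

$$\ell:=\mathbf 1-p,\qquad\sigma(z):=\ell\cdot z,\qquad H:=Q\cap\{\sigma=0\}.$$

The matrix $N_{jk}:=\sum_i\ell_i\epsilon^i_{jk}$ has entries $N_{j,j+1}=-N_{j+1,j}=-2p_{j-1}$. Therefore

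$$Nv=2\,p\times v,\qquad\sigma(o_j(p'))=(Np')_j\quad(p'\in\Lambda).\tag{6}$$

Consider the constant tree $p_w\equiv p$ on $Q$, and call its limit set $G$. By (6), each map $S_j(z):=o_j(p)+p_jz$ sends the hexagon $H$ onto $H\cap Q_j$. Hence $G\subset H$.

**Lemma 5 (Flat Potentials).** *Let $P$ be a polynomial of degree at most three. There is a unique continuous $\lambda:\Omega\to\mathbb R$ of mean zero such that $g=\nabla P(z)+\lambda\ell$ has potentials with $\sum_i\psi_i=P$ on $G$. It is linear in $P$, and continuous in $(p,P)$ for the uniform norm.*

*Proof.* Let $\bar\lambda_w$ be the mean of $\lambda$ on the cylinder $w$, and let $P_w=P(m_w+r_w\,\cdot)/r_w$. We have $\ell\cdot(z-o_j)=0$ on $G$. So by Lemma 2, the requirement is

$$N\operatorname{diag}(p)\,(\bar\lambda_{wj})_{j}\equiv R(P_w)\pmod{\mathbb R\mathbf 1}\qquad\text{for every }w.$$

By (6), $N\operatorname{diag}(p)$ has kernel $\mathbb R\mathbf 1$ and range $p^\perp$. The range does not contain $\mathbf 1$, so the matrix is invertible on $\mathbb R^3/\mathbb R\mathbf 1$.

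The equations therefore determine the martingale differences $\bar\lambda_{wj}-\bar\lambda_w$. Since $P_w$ is within $O(r_w)$ of an affine function in $C^1$, these differences are $O(2^{-|w|})$. Their sum along $\omega$ converges uniformly and has the stated properties. ∎

Define the *slack* $D_P:=P-\sum_i\psi_i$ on $H$. On axis $i$, two adjacent children $j,j'$ meet at a point coded both by $\omega^-=j(i+1)^\infty$ and by $\omega^+=j'(i-1)^\infty$. We call $g_i(\omega^-)-g_i(\omega^+)$ a *jump* of $P$; there are six. Adding a constant to $\lambda$ changes neither the slack nor the jumps. We say that $P$ is *strict at $p$* if all six jumps are positive and $D_P>0$ on $H\setminus G$.

Suppose $P$ is a separable polynomial plus $\sigma Y$, with $Y$ a polynomial. Then $\lambda=-Y$ up to a constant, so the slack and the jumps vanish. Thus both depend only on the restriction of $P$ to $\{\sigma=0\}$, modulo separable polynomials.

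Use the coordinates $s_i=\ell_iz_i$. On this plane every quadratic is separable. The operator $\mathcal D$ acts tangentially and kills separable functions, and $\mathcal DV=12$. So $s_1^3,s_2^3,s_3^3,V(s)$ form a basis of the homogeneous cubics on the plane. Writing $P_p(z):=-V(s)$, we conclude that

$$\text{the slack and jumps of }P\text{ are }\gamma\text{ times those of }P_p,\qquad\gamma=-\mathcal D_sP/12.\tag{7}$$

Restricting the potentials of $P$ to a child gives potentials for $P\circ S_j$. Hence

$$D_{P_p}\circ S_j=p_j^3\,D_{P_p}.\tag{8}$$

**Lemma 6 (The Symmetric Gasket).** *At $p^\circ=(\frac13,\frac13,\frac13)$, the polynomial $-V$, and hence $P_{p^\circ}$, is strict.*

*Proof.* **Step 1: the potential.** The vectors $3o_j$ are the cyclic shifts of $(2,0,-2)$. Put

$$W_{\pm2}(t)=6(1\pm t)^2-\tfrac83,\qquad W_0(t)=\tfrac{28}3-12t^2 .$$

Expanding shows that, for $a=3o_j$ and $t_1+t_2+t_3=0$,

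$$V(a+t)=V(t)+\sum_iW_{a_i}(t_i).\tag{9}$$

Define $F$ on $[-1,1]$ by

$$27\,F\Big(\frac{a+t}3\Big)=F(t)+W_a(t),\qquad a\in\{-2,0,2\},\ |t|\le1.\tag{10}$$

We have $W_0(\pm1)=W_2(-1)=W_{-2}(1)$ and $|W_a'|\le24$. So (10) defines a contraction, in the uniform norm, of the even $3$-Lipschitz functions. Let $F$ be its fixed point. Since $W_a\ge-8/3$, we have $F\ge-4/39$.

Differentiating (10) gives

$$9F'\big((a+t)/3\big)=F'(t)+W_a'(t).\tag{11}$$

Iterating (11) expresses $F'$ as a continuous function of the ternary digit sequence. Its one-sided values at $\pm1$ are $\pm3$. At $1/3$ it jumps from $-7/3$ to $-1/3$, and by evenness it also jumps up by $2$ at $-1/3$.

Put $D(z)=\sum_iF(z_i)-V(z)$ on $H$. By (9) and (10), $D\circ S_j=D/27$, so $D=0$ on $G$. By (11) and the tangential derivative of (9), the vector $(F'(z_i))_i-\nabla V(z)$, taken modulo $\mathbb R\mathbf 1$, is divided by $9$ when a symbol is prefixed to $\omega$. It is bounded, so it vanishes. Thus $\psi_i=-F$ are flat potentials for $-V$. The slack is $D$, and all six jumps equal $2$.

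**Step 2: every minimizer of $D$ on $H$ lies in a child cube.** Let $z$ be a minimizer, so that $D(z)\le0$. Since $D(z)=D(-z)-2V(z)$, we have $V(z)\ge0$. This means that $z$ is a cyclic shift of a nonincreasing triple.

Both $D$ and the union of the children are invariant under cyclic shifts and under $z\mapsto(-z_3,-z_2,-z_1)$. So we may assume $z_1\ge0\ge z_2\ge z_3$. If $z_3\le-\frac13\le z_2$, then $z\in Q_2$. We exclude the other cases.

Put $d=z_2-z_3$. Then $V=d(9z_1^2-d^2)/4$, and its derivative in the direction $e=(0,1,-1)$ is $(9z_1^2-3d^2)/2$. By (11), $F'(t)$ is within $\frac13$ of $-8t$ on $[-\frac13,\frac13]$, and within $\frac13$ of $4t+\frac43$ on $[-1,-\frac13]$.

- *Case $z_2<-\frac13$.* Here $z_1>\frac23+d$, and a small move along $e$ stays in $H$. The derivative of $D$ along $e$ is at most $4d+\frac23-\frac92(\frac23+d)^2+\frac32d^2<0$.

- *Case $z_3>-\frac13$ and $z_1>\frac25$.* The same move is allowed. The derivative is at most $-8d+\frac23-\frac92z_1^2+\frac32d^2\le\frac23-\frac{18}{25}<0$.

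- *Case $z_3>-\frac13$ and $\frac13<z_1\le\frac25$.* Here $3d\le1$, so $27V(z)\le2.99$. Also $(3z_2)^2+(3z_3)^2\le1.04$. By (10),
$$27D(z)\ge-\tfrac4{13}-\tfrac83+\tfrac{56}3-12(1.04)-2.99>0 .$$

- *Case $z_1\le\frac13$.* Then $3z\in H$ and $|3z|^2\le2$. By (10), $27D(z)=D(3z)+28-12|3z|^2\ge D(z)+4$. So $D(z)>0$.

Each case contradicts the choice of $z$.

**Step 3: conclusion.** Step 2 and $D\circ S_j=D/27$ give $\min D=\min D/27$, so $\min D=0$. They also show that the zero set $Z$ satisfies $Z\subset\bigcup_jS_jZ$. Hence $Z\subset G$. ∎

The slack vanishes on the boundaries of the children, so its positivity off $G$ is not automatically stable. The next lemma shows that the jumps make it stable.

**Lemma 7 (Stability).** *Let $P$ be strict at $p$, with $g$ and $\psi_i$ as in Lemma 5, up to an additive constant in $\lambda$. Consider trees on $Q$ with $\sup_w|p^n_w-p|\to0$. Suppose that:*

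- *$\ell^n\to\ell$, and $P^n\to P$ in $C^1(Q)$;*
- *$g^n\to g$ uniformly on $\Omega$;*
- *$\psi_i^n$ are potentials for $g^n$ on the $n$th tree, and $\psi_i^n\to\psi_i$ uniformly.*

*Put $D^n=P^n-\sum_i\psi^n_i$. Let $z^n$ minimize $D^n$ on $\{z\in Q:\ell^n\cdot z=\ell^n\cdot z^n\}$, with $D^n(z^n)\le0$ and $\ell^n\cdot z^n\to0$. Then for all large $n$, the point $z^n$ lies in a child of the root of the $n$th tree.*

*Proof.* Suppose not, and pass to a subsequence with $z^n\to z$. Then $z\in H$ and $D_P(z)\le0$. So $z=q(\omega)\in G$, where $\omega$ begins with some symbol $j$.

Along a further subsequence, a fixed coordinate $z_i^n$ lies outside the $i$th side of child $j$ of the $n$th tree, say strictly to its right. Then $j$ is not last on axis $i$, and $z_i$ is the right endpoint of the limiting side. Therefore $\omega=jk^\infty$ with $k=i+1$. Let $\iota>0$ be the jump at this junction.

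The point $z_i^n$ is strictly to the right of the junction of the $n$th tree, at a distance tending to zero. Thus it is interior to the side of any fixed prefix of $\omega^+$, for large $n$. Almost everywhere near $z_i^n$ we therefore have

$$(\psi_i^n)'=g_i(\omega)-\iota+o(1).$$

The symbol $k$ is in the middle on axis $k$. So $z_k$ is interior to the $k$th side of every prefix of $\omega$. Almost everywhere near $z_k^n$ we therefore have

$$(\psi_k^n)'=g_k(\omega)+o(1).$$

Move $z^n$ slightly in the direction $-e_i/\ell_i^n+e_k/\ell^n_k$, where $e_i,e_k$ are coordinate vectors. This stays in $Q$ and preserves $\ell^n\cdot z$. Since $\nabla P(z)-g(\omega)$ is a multiple of $\ell$, the derivative of $D^n$ along the move is $-\iota/\ell_i+o(1)<0$. This contradicts minimality.

If $z_i^n$ lies to the left, take $k=i-1$ and reverse the direction. ∎

**Lemma 8 (Nearly Symmetric Gaskets).** *$P_p$ is strict at $p$ for all $p$ in a neighborhood of $p^\circ$.*

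*Proof.* Suppose strictness fails along $p^n\to p^\circ$. By Lemmas 5 and 6, the jumps are positive for large $n$. So the slack has a minimizer on its hexagon that is outside the gasket and has value at most zero.

If this minimizer lies in a child, then by (8) its preimage under $S_j$ is another such minimizer. The point is not in the gasket, so after finitely many steps we reach a minimizer outside all three children. This contradicts Lemma 7, whose convergence hypotheses follow from Lemma 5 once additive constants are normalized. ∎

## 6. FRACTAL TRANSPORT PLANS.

Where the mixed derivatives of $c$ are positive, define $\ell(q)$ by $\ell_i\propto1/c_{i+1,i+2}$ and $\sum_i\ell_i=2$. Put $p(q)=\mathbf 1-\ell(q)$. Then $c_{ij}=\tau\ell_i\ell_j$ for $i\neq j$, with $\tau=\tau(q)>0$.

Fix an absolute constant $\varepsilon_0>0$ so small that $\varepsilon_0$-balance puts $p(q)$ in the interior of $\Lambda$ and in the neighborhood of Lemma 8.

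**Theorem 1 (Stable Fractal Plans).** *Let $c^0$ be $C^3$ near $q^0$ and $\varepsilon_0$-balanced at $q^0$, with $\kappa(q^0)>0$. Then there are $\delta,C>0$ with the following property. Take any cube contained in $B(q^0,\delta)$, and any cost $c$ within $\delta$ of $c^0$ in $C^3$ on that cube. Then the optimal plan is unique, and it is the plan of a tree satisfying*

$$|p_w-p(m_w)|\le Cr_w\qquad\text{for all }w.$$

*If $\kappa(q^0)<0$, the same holds after the reflection $q\mapsto-q$.*

*Proof.* The reflection preserves balance and reverses the sign of $\kappa$, so assume $\kappa(q^0)>0$. Constants below depend only on $c^0$ and $q^0$.

On a subcube $m+rQ$, Taylor's formula gives

$$c(m+rz)=\text{separable}+\tau(m)\,r^3\Big[\frac{(\ell(m)\cdot z)^2}{2r}+P_{m,r}(z)\Big].\tag{12}$$

Here $\tau(m)r^3P_{m,r}$ is the remainder after the second-order Taylor polynomial. The functions $P_{m,r}$ are bounded in $C^1(Q)$. As $\delta\to0$, they converge in $C^1(Q)$, uniformly over the choices of $c$, $m$ and $r$, to

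$$P^0(z)=D^3c^0(q^0)[z,z,z]\big/\big(6\tau(q^0)\big).$$

In the coordinates $s_i=\ell_i(q^0)z_i$, formula (1) gives $\mathcal D_sP^0<0$. By (7) and Lemma 8, $P^0$ is strict at $p(q^0)$.

**Step 1: a tree on which the cost is separable.** Let $\Xi\ge1$ be a constant to be chosen. Given vectors $\xi_w\in\mathbf 1^\perp$ with $|\xi_w|\le\Xi$, define a tree recursively from the root by

$$p_w=p(m_w)+r_w\xi_w .$$

For small $\delta$ these vectors lie in $\Lambda$.

If $v$ extends $w$, then $|p_v-p(m_w)|\le C\Xi r_w$. By (6), $|\ell(m_w)\cdot o_j(p_v)|\le C\Xi r_w$. Summing the offsets along a branch gives

$$|\ell(m_w)\cdot(q-m_v)|\le C\,\Xi\,r_wr_v\qquad(q\in K\cap Q_v).\tag{13}$$

Fix $w$. Write $r=r_w$, and let $p,\ell,\sigma,N$ be evaluated at $m_w$. Let $R_w$ be the vector $R(\sigma^2/(2r)+P_{m_w,r})$ for the subtree at $w$, rescaled to $Q$.

By (13), $\sigma=O(\Xi r)$ on the limit set of this subtree. The mean of $z$ on a child is the center of that child, so (6) gives $\langle\sigma\rangle_k=r(N\xi_w)_k$. Substituting into (3),

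$$R_w=L_w\xi_w+R(P_{m_w,r})+O(\Xi^2r),\qquad L_w:=N^{\mathsf T}\operatorname{diag}(p)N .$$

The matrix $L_w$ is positive semidefinite with kernel $\mathbb Rp$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. Then $\Pi L_w$ has a uniformly bounded inverse on $\mathbf 1^\perp$. Consider the map

$$(\xi_w)_w\longmapsto\big(\xi_w-(\Pi L_w)^{-1}\Pi R_w\big)_w .$$

Each component has norm at most $C_1+C_2\Xi^2\delta$, where $C_1,C_2$ do not depend on $\Xi$. Choose $\Xi=C_1+1$, and then choose $\delta$ small. The map now sends a countable product of closed discs into itself, and it is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point.

For the resulting tree, $R_w\in\mathbb R\mathbf 1$ for every $w$. Let $\phi_i$ be potentials for $g(\omega)=\nabla c(q(\omega))$. By (12) and Lemma 2, the function

$$E:=c-\sum_i\phi_i$$

is constant on $K$. Adjust the $\phi_i$ so that $E=0$ on $K$.

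**Step 2: for small $\delta$, $E>0$ off $K$.** Suppose this fails for a sequence of instances with $\delta\to0$. In each instance, $E$ has a minimizer over the cube that is not in $K$ and has value at most zero. Let $w$ be the longest word whose cube contains this minimizer. Rescale $Q_w$ to $Q$, and call the rescaled point $z^n$. It lies in no child of the root.

Put $r_n=r_w$, $\ell^n=\ell(m_w)$ and $P^n=P_{m_w,r_w}$. By (12),

$$\frac{E(m_w+r_nz)}{\tau(m_w)r_n^3}=\frac{(\ell^n\cdot z)^2}{2r_n}+D^n(z),\qquad D^n=P^n-\sum_i\psi_i^n .\tag{14}$$

The $\psi_i^n$ are potentials on the rescaled subtree for

$$g^n=\nabla P^n(z)+\lambda^n\ell^n,\qquad\lambda^n=\ell^n\cdot z/r_n,$$

where $z$ denotes the point coded by $\omega$.

By (13), the functions $\lambda^n$ are uniformly bounded, and their oscillation on a cylinder of length $k$ is $O(2^{-k})$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a continuous function $\lambda$.

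The vectors of the subtrees converge uniformly to $p(q^0)$. On their limit sets, $D^n=-r_n(\lambda^n)^2/2\to0$. After normalizing additive constants, the $\psi_i^n$ therefore converge uniformly along a subsequence. The limits are potentials for $\nabla P^0+\lambda\,\ell(q^0)$ on the constant tree, and their sum equals $P^0$ on $G$. By the uniqueness in Lemma 5, they are the flat potentials of $P^0$, up to an additive constant in $\lambda$.

The point $z^n$ minimizes (14), with value at most zero. So it minimizes $D^n$ on its level set of $\ell^n\cdot z$, and $D^n(z^n)\le0$. Since the $D^n$ are uniformly bounded, $(\ell^n\cdot z^n)^2\le Cr_n\to0$. Lemma 7 now puts $z^n$ in a child, which is a contradiction.

**Step 3: uniqueness.** The integral of $\sum_i\phi_i$ is the same for every plan. By Steps 1 and 2, a plan is optimal exactly when it is carried by $K$. Lemma 1 finishes the proof. ∎

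Balance can always be arranged by choosing the lengths of the intervals.

**Corollary 1 (General Costs).** *Let $c$ be $C^3$ near a point where $c_{12}c_{13}c_{23}>0$ and $\kappa\ne0$. Then there are three intervals, arbitrarily close to the coordinates of that point, whose uniform laws have a unique optimal coupling, and it is a gasket measure. This remains true after any sufficiently small $C^3$ change of the cost and $C^2$ change of the three densities.*

*Proof.* The sign condition lets us choose real $s_i$ with $s_is_jc_{ij}=1$ for all $i\ne j$ at the given point. The substitution $q_i\mapsto s_iq_i$ makes the cost exactly balanced there and keeps $\kappa\neq0$. Apply Theorem 1. Perturbed densities are made uniform by increasing maps that are $C^3$-close to the identity, and these maps can be absorbed into the cost. ∎

By Lemma 1 these couplings are induced by maps, so they solve the Monge problem. The pair of maps has a jump in every interval, and it agrees with no $C^1$ map on a set of positive measure.

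## 7. OPTIMAL VOLUNTEER DISTRIBUTIONS.

**Theorem 2 (Fractal Solutions).** *Suppose the data of (P) are $\varepsilon_0$-regular. Then there is $b_0>0$ such that, for $0<b<b_0$, problem (P) has a unique solution, and it is a gasket measure. As $b\to0$, its dilation about $x^0$ by the factor $1/b$ converges weakly to an affine image of the self-similar measure on a gasket $G$.*

*Proof.* For $q$ near $0$, the minimizer $x(q)$ in (4) is unique and smooth. Put $\tilde\eta_i=\eta_ie^{-q_i}$ and $n_i=\tilde\eta_i\nabla f_i(x(q))$. Let $A$ be the Hessian of $\sum_i\tilde\eta_if_i$ at $x(q)$, and put $B_{ij}=n_i^{\mathsf T}A^{-1}n_j$. Differentiating $\sum_in_i=0$ gives $\partial_jx=A^{-1}n_j$. Hence

$$c_1=-\tilde\eta_1f_1(x),\qquad c_{11}=-c_1-B_{11},\qquad c_{ij}=-B_{ij}\quad(i\ne j).$$

So $c$ is $\varepsilon_0$-balanced at $0$.

We next compute the chirality. For $2\times2$ matrices,

$$B_{11}B_{23}-B_{12}B_{13}=\frac{\det(n_1,n_2)\det(n_1,n_3)}{\det A},\qquad B_{23}=\frac{(n_2^\perp)^{\mathsf T}A\,n_3^\perp}{\det A}.$$

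Write $f_i=\varphi(\rho_i)$ with $\rho_i=|d_i|^2/2$. Apply Lemma 3(i) to $A$, with $\gamma_i=\tilde\eta_i\varphi'(\rho_i)$ and $\gamma_i'=\tilde\eta_i\varphi''(\rho_i)$. This gives

$$\theta+c_1=-\frac{\det(n_1,n_2)\det(n_1,n_3)}{(n_2^\perp)^{\mathsf T}A\,n_3^\perp}=\frac{\tilde\eta_1\,\varphi'(\rho_1)^2}{\varphi'(\rho_1)\chi(x)-\varphi''(\rho_1)} .$$

The denominator is nonzero because $c_{23}\ne0$. For fixed $q_1$, the map $(\rho_1,\chi)\mapsto(c_1,\theta+c_1)$ is triangular with nonzero Jacobian. The map $(q_2,q_3)\mapsto x$ has nonzero Jacobian, because $n_2$ and $n_3$ are independent. The map $x\mapsto(\rho_1,\chi)$ has nonzero Jacobian at $x^0$, because $x^0\notin\mathcal C$. Hence $\kappa(0)\ne0$.

Theorem 1 applies to $[0,b]^3$ for small $b$. By Lemma 4, the unique solution of (P) is the image under $x(\cdot)$ of the plan of a tree, possibly reflected.

By (2) and (13), chords of the support of this plan satisfy $|\ell(0)\cdot(q-q')|\le Cb\,|q-q'|$. The kernel of $Dx(0)$ is $\mathbb R\mathbf 1$, which is transversal to $\ell(0)^\perp$. So $x(\cdot)$ is bi-Lipschitz on the support for small $b$. Finally, the vectors $p_w$ converge uniformly to $p(0)$ as $b\to0$, which gives the limit. ∎

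Only the number of volunteers near the triangle needs to be small.

**Corollary 2 (Any Number of Volunteers).** *Take $\varepsilon_0$-regular data and any $b>0$. Add to (P) a site $y_0$ with weight $\eta_0$, at distance more than $2u$ from $T$, and enlarge $\mathcal X$ to contain it. For $\eta_0$ in a nonempty open interval, the solution is unique, and it is an atom at $y_0$ plus a positive multiple of a gasket measure.*

*Proof.* Mass within distance $u$ of $y_0$ is best moved to $y_0$, and all other mass is best projected onto $T$. It remains to choose the intensity $b'\in[0,b]$ placed on $T$. This choice minimizes

$$\eta_0\beta(u)e^{b'-b}+\Phi(b'),$$

where $\Phi(b')$ is the value of (P) at intensity $b'$. The function $\Phi$ is convex, because $J$ is convex in the intensity measure. So the minimizer $b'$ is unique.

By Lemma 4, $-\Phi'(0)=\gamma_0:=\beta(u)\sum_{i=1}^3\eta_i-c(0)>0$. Assume $b_0\le b$, as we may, and take

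$$\gamma_0e^{-b_0}<\eta_0\beta(u)e^{-b}<\gamma_0 .$$

The upper bound gives $b'>0$. Optimality and convexity then give $\eta_0\beta(u)e^{b'-b}\le\gamma_0$, so $b'<b_0$. Now apply Theorem 2. ∎

The next theorem needs neither balance nor small $b$.

**Theorem 3 (Singularity at Every Intensity).** *Let $\mu^*$ solve (P).*

*(i) For each $\delta>0$, restrict $\mu^*$ to the points at distance at least $\delta$ from every site. The image of this restriction under $x\mapsto|x-y_1|$ has a bounded density. In particular, $\mu^*$ has no atoms outside the sites.*

*(ii) The support of $\mu^*$ has zero area.*

*(iii) Suppose $\beta(t)=t$, the triangle is acute, and no site minimizes $\sum_i\eta_i|x-y_i|$. Then $\mu^*$ is not concentrated on the sites, so it has a nonzero singular continuous part.*

The last hypothesis of (iii) is automatic for equal weights, since the Fermat point of an acute triangle is interior.

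*Proof.* The influence function of $J$ at $\mu^*$ is

$$h(x)=\text{const}+\sum_i\Psi_i(|x-y_i|),\qquad\Psi_i(t)=b\eta_i\int_0^{\min(t,u)}e^{-M_i(s)}\beta'(s)\,ds .$$

As in [15, Lemmas 1 and 2], optimality gives $h\ge0$. Since $h$ is continuous and $\int h\,d\mu^*=0$, it vanishes on the support of $\mu^*$. For $\delta/2\le t<t'<u$,

$$\Psi_i'(t')-\Psi_i'(t)\le C(t'-t)-C^{-1}\big(M_i(t')-M_i(t)\big).\tag{15}$$

In particular, each $\Psi_i$ is locally semiconcave on $(0,u)$.

(i) Let $x$ be in the support and at distance at least $\delta$ from the sites. Put $t=|x-y_1|$ and $e=d_1/t$. The terms of $h$ with $i=2,3$ are semiconcave near $x$. Using (15) for $i=1$, we get, for small $s$ and uniformly in $x$,

$$0\le h(x+se)+h(x-se)-2h(x)\le Cs^2-C^{-1}\int_0^s\big(M_1(t+v)-M_1(t-v)\big)\,dv .$$

Hence $M_1(t+s/2)-M_1(t-s/2)\le C's$. Every short interval that meets the support of the image measure lies in a comparable interval of this form, which proves (i).

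(ii) Put $\Gamma_i(\rho)=\Psi_i(\sqrt{2\rho})$. By semiconcavity, $\Gamma_i$ has a second-order Taylor expansion at almost every point, and $\Gamma_i'>0$ there. Almost every point $x$ of the support is a Lebesgue density point of it, lies in $\operatorname{int}T$, and has all three expansions at $\rho_i=|d_i|^2/2$.

At such a point, the gradient and the Hessian of $h$ vanish. Lemma 3(i) then gives

$$\chi(x)=\Gamma_1''(\rho_1)/\Gamma_1'(\rho_1).$$

The right side is constant on circles centered at $y_1$. By Lemma 3(ii), almost every such circle contains only finitely many of these points. Fubini's theorem proves (ii).

(iii) Suppose first that $\mu^*=\delta_{y_1}$. Up to a constant, $h/b$ is at most

$$\eta_1e^{-b}|x-y_1|+\eta_2|x-y_2|+\eta_3|x-y_3|,$$

with equality at $y_1$. So $y_1$ minimizes this function. It then also minimizes $\sum_i\eta_i|x-y_i|$, contrary to assumption.

Suppose next that $\mu^*$ is concentrated on two or three sites. Relabel so that $y_1,y_2$ is a closest pair carrying mass. On the segment between them, the first two terms of $h$ are affine, and $h$ vanishes at both ends. The foot of the altitude from $y_3$ lies inside this segment. There the third term is strictly smaller than at either end. So $h<0$ at that point, a contradiction. ∎

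Let $e_k$ be the infimum of $J(\mu)-\min J$ over measures supported on at most $k$ points.

**Corollary 3 (Particle Complexity).** *If some solution of (P) is not concentrated on the sites, then $e_k\ge C^{-1}k^{-2}$ for all $k\ge1$. In the setting of Theorem 2, also $e_k\le Ck^{-2}$. The constant depends on the instance.*

*Proof.* Let $M_i^*$ correspond to such a solution $\mu^*$. The second derivative of $e^{-M}$ is at least $e^{-b}$ on $[0,b]$, and $\int h\,d\mu\ge0$. Therefore

$$J(\mu)-J(\mu^*)\ge\tfrac12\eta_1e^{-b}\int_0^u(M_1-M_1^*)^2\beta'\,dt .\tag{16}$$

Choose $\delta$ so that the restriction in Theorem 3(i) is nonzero. Let $\nu$ be $b$ times its image, and let $m$ be the mass of $\nu$. Since $\nu$ has no atoms and $\nu\le dM_1^*$, every interval $I$ satisfies $\nu\{t:M_1^*(t)\in I\}\le|I|$.

If $\mu$ has $k$ atoms, then $M_1$ takes at most $k+1$ values. So $|M_1-M_1^*|\ge m/(4(k+1))$ on a set of $\nu$-measure at least $m/2$. As $\nu$ has bounded density and lives on $[\delta,u]$, (16) gives the lower bound.

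For the upper bound, stop each branch of the tree at the first word with $r_w\le4r_\emptyset/k$. This gives at most $k$ cubes. Let $U$ have the law of the optimal plan, and let $X$ be the image under $x(\cdot)$ of the center of the cube containing $U$. Then $|X-x(U)|\le C/k$. Since $x(U)$ is an interior minimizer of a smooth function, (5) bounds the gap by $Ck^{-2}$. ∎

Started from a point mass, the recursions of [15] have at most $k+1$ atoms after $k$ steps. So none of them converges faster than $k^{-2}$ on these instances, and neither does any variant that also moves its particles.

## 8. CONCLUDING REMARKS

A convex problem over probability measures, specified by three points and three weights, can have a fractal as its only solution. Small changes to the data do not remove the fractal, and the same mechanism operates for general smooth three-marginal costs.

The fractal theorems are local, and the constant $\varepsilon_0$ comes from a compactness argument. We do not describe the solution far from balance, or when many volunteers serve the triangle. Equal weights with $\beta(t)=t$ are also exceptional, because a direct calculation places the Fermat point on $\mathcal C$. Theorem 3 and the lower bound of Corollary 3 cover that case for acute triangles, but we have not determined the dimension of its support. It also remains open whether the fully corrective recursion attains the rate $k^{-2}$.
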